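# Split inclusion problem with a right Bregman fixed point constraint: which Banach spaces admit a rate?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study how many operator evaluations are needed to reach residual $\varepsilon$ in a split inclusion problem coupled with the fixed point problem of a right Bregman relatively nonexpansive mapping. The space is uniformly convex and uniformly smooth, the Bregman distance comes from $\|\cdot\|^p/p$, the linear operator has norm at most one, and a solution lies in the unit ball. We prove that the worst-case number is finite for every $\varepsilon$ if and only if the space is finite dimensional, or $p=2$ and the parallelogram law holds asymptotically along weakly null sequences. In all other cases even randomized methods have no uniform rate. For $p=2$, deterministic methods and possibly discontinuous mappings, we construct renormings of $\ell_2$ on which the number has exact order $\varepsilon^{-2-d/2}$, for any integer $d\ge1$, and others on which it is finite but grows arbitrarily fast.

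**Keywords and Phrases:** Split inclusion problem, right Bregman nonexpansive mapping, oracle complexity, lower bound, parallelogram law.

**2020 AMS Mathematics Subject Classification:** 47J25, 47H10, 46B20, 65Y20.

## 1 Introduction

Let $E$ and $E_2$ be uniformly convex and uniformly smooth real Banach spaces. Given maximal monotone operators $B_1:E\to2^{E^*}$, $B_2:E_2\to2^{E_2^*}$ and a bounded linear operator $A:E\to E_2$, the split inclusion problem asks for

$$z\in E\quad\text{with}\quad 0\in B_1z\quad\text{and}\quad0\in B_2(Az).\tag{1.1}$$

We write $\Omega$ for its solution set. The Hilbert space problem goes back to Moudafi [14] and Byrne *et al.* [3]. For normal cones it is the split feasibility problem of Censor and Elfving [4].

To find a point of $\Omega$ in the fixed point set $F(T)$ of a mapping $T$, Kumar and Tamrakar [11] proposed the following scheme in $p$-uniformly convex spaces (the notation is explained in Section 2):

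$$\begin{cases}v_n=J_*\big(Jx_n+\theta_n(Jx_n-Jx_{n-1})\big)\\ z_n=NJ_*\big(Jv_n-t_ng(v_n)\big)\\ y_n=J_*\big(\alpha_nJz_n+(1-\alpha_n)JTz_n\big)\\ C_{n+1}=\{u\in C_n:\Delta_p(y_n,u)\le\Delta_p(v_n,u)\}\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases}\tag{1.2}$$

Here $\Pi$ is the Bregman projection, $t_n$ is a self-adaptive stepsize, and $z_n=v_n$ when $0\in B_2(Av_n)$. Since $\Delta_p$ is not symmetric, two hypotheses on $T$ are possible. For all $x\in E$ and $z\in F(T)$ one may require

$$\Delta_p(Tx,z)\le\Delta_p(x,z),\tag{1.3}$$

or

$$\Delta_p(z,Tx)\le\Delta_p(z,x).\tag{1.4}$$

These are the *left* and the *right* Bregman inequality. The convergence proof in [11] uses (1.3), while Definition 2.3 of that paper states (1.4). Section 5 shows that (1.2) can fail under (1.4). This raises the question of what any other algorithm can guarantee under that hypothesis.

Mappings satisfying (1.4) were studied by Ibaraki and Takahashi [8] and by Martín-Márquez *et al.* [12]. Zegeye and Shahzad [19] approximated their common fixed points, and Jolaoso *et al.* [9] coupled right Bregman fixed point problems with split minimization. These works do not determine worst-case complexity. The difficulty is that $\Omega$ is convex in $E$, whereas (1.4) makes $J(F(T))$ convex in $E^*$; compare [1].

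We determine all uniformly convex and uniformly smooth spaces, and all exponents $p$, for which some method has a uniform residual rate under (1.4), with the normalization that $\|A\|\le1$ and a solution lies in the unit ball. Under (1.3) such a rate always exists. Under (1.4), in infinite dimensions, it exists exactly when $p=2$ and $E$ satisfies an asymptotic parallelogram law (Theorem 3.3). This excludes $\ell_s$ and $L_s$, $s\ne2$, under all admissible renormings, but includes spaces that are not isomorphic to a Hilbert space. In Section 4 we find the exact order of the deterministic complexity for a family of the remaining spaces, and show that no single rate serves all of them. These results concern uniform bounds, not convergence on an individual problem.

The geometric condition is a sequential form of the ultrapower decomposition $E_{\mathcal U}=E\oplus_2H$, which Henson and Raynaud [7] studied for model-theoretic reasons. Our proof passes through property $(m_q)$ of Kalton and Werner [10]. The upper bounds combine the shrinking projection method [16] with subdivision in the nonconvex directions only, an idea used by Vavasis [17]. The lower bounds adapt two standard devices: hiding a point outside a ball (see [2]) and the resisting oracle of Nemirovsky and Yudin [15].

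## 2 Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth, $\mathbb B_E$ is its closed unit ball, $1<p<\infty$ and $1/p+1/q=1$. The duality mappings $J:E\to E^*$ and $J_*:E^*\to E$ are the derivatives of $\|\cdot\|^p/p$ and $\|\cdot\|^q/q$. As in [11],

$$\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p.$$

We use the following standard facts [5, 18]. The mappings $J$ and $J_*$ are mutually inverse and uniformly continuous on bounded sets. Each power greater than one of the norm of $E$ or $E^*$ is uniformly convex on bounded sets. In particular, $\Delta_p(x,y)$ is bounded away from zero when $x,y$ are bounded and $\|x-y\|$ is bounded away from zero. If $p=2$ and $J,J_*$ are Lipschitz, both squared norms are strongly convex.

Expanding the definition gives

$$\Delta_p(x,z)-\Delta_p(y,z)=\langle Jx-Jy,x-z\rangle-\Delta_p(y,x),\tag{2.1}$$

$$\begin{aligned}\Delta_p(z,x)-\Delta_p(z,y)&=\langle Jx-Jz,x-y\rangle-\Delta_p(x,y)\\&=\langle Jy-Jz,x-y\rangle+\Delta_p(y,x).\end{aligned}\tag{2.2}$$

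For $\lambda_1,\lambda_2>0$, let $N=(J+\lambda_1B_1)^{-1}J$ and $M=(I+\lambda_2(J^p_{E_2})^{-1}B_2)^{-1}$, where $J^p_{E_2}$ is the duality mapping of $E_2$. Put

$$r(x)=\|(I-M)Ax\|,\qquad g(x)=A^*J^p_{E_2}(I-M)Ax.$$

For $z\in\Omega$, monotonicity gives $\langle Jx-JNx,Nx-z\rangle\ge0$ and $\langle J^p_{E_2}(I-M)Ax,MAx-Az\rangle\ge0$. Hence

$$\langle Jx-JNx,x-z\rangle\ge\Delta_p(Nx,x),\qquad\langle g(x),x-z\rangle\ge r(x)^p.\tag{2.3}$$

**Definition 2.1.** A mapping $T:E\to E$ is *right Bregman relatively nonexpansive* if $F(T)\ne\emptyset$, (1.4) holds, and $x_n\rightharpoonup x$ together with $\|x_n-Tx_n\|\to0$ implies $x\in F(T)$.

For a nonempty closed convex $D\subset E^*$, the right projection is

$$R_Dx=J_*\Big(\arg\min_{\xi\in D}\big\{\tfrac1q\|\xi\|^q-\langle\xi,x\rangle\big\}\Big).$$

The optimality condition says that $y=R_Dx$ if and only if

$$Jy\in D\quad\text{and}\quad\langle\xi-Jy,x-y\rangle\le0\quad\forall\xi\in D.\tag{2.4}$$

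Thus $F(R_D)=J_*D$, and $R_D$ satisfies (1.4) by (2.2). If $D$ is compact, then $R_D$ is a retraction onto a compact set, so it satisfies Definition 2.1.

**Definition 2.2.** An *instance* consists of the data of (1.1), the parameters $\lambda_1,\lambda_2$ and a mapping $T$ as in Definition 2.1, with $\|A\|\le1$ and $\Omega\cap F(T)\cap\mathbb B_E\ne\emptyset$. A point $x\in E$ is an *$\varepsilon$-solution* if

$$\max\{\|x-Nx\|,\ r(x),\ \|x-Tx\|\}\le\varepsilon.$$

An *evaluation* at $x$ returns $Nx$, $Tx$, $r(x)$ and $g(x)$. A *method* produces points $x_1,x_2,\dots\in E$, each an arbitrary function of the earlier evaluations. A *randomized method* is a method chosen at random. We denote by $\mathcal N_{E,p}(\varepsilon)$ the least $n$ such that some method has an $\varepsilon$-solution among $x_1,\dots,x_n$ on every instance. It is $\infty$ if there is no such $n$.

For a closed convex $Q\subset E$, we write $(Q,T)$ for the problem in which $E_2=E$, $A=I$, $B_1=0$ and $B_2$ is the normal cone of $Q$. Then $\Omega=Q$, $N=I$ and $r(x)=\operatorname{dist}(x,Q)$. All our lower bounds use such problems, with $Q$ known to the method.

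**Definition 2.3.** Put $P(x,h)=\|x+h\|^2+\|x-h\|^2-2\|x\|^2-2\|h\|^2$. The space $E$ satisfies the *asymptotic parallelogram law* (AP) if $P(x_n,h_n)\to0$ whenever $\{x_n\}$ is bounded and $h_n\rightharpoonup0$.

**Remark 2.4** (compare [7, Proposition 3.1]). Let $E$ be the $\ell_2$-sum of a Hilbert space and finite dimensional spaces $V_k$. Suppose that $|P(u,v)|\le a_k(\|u\|^2+\|v\|^2)$ on $V_k$, with $a_k\to0$. Then $E$ satisfies (AP). Indeed, $P(x_n,h_n)$ is the sum of the contributions of the $V_k$. Each of them tends to zero, and the tails are uniformly small.

**Lemma 2.5.** *Let $p=2$ and let $E$ satisfy (AP). If $\{x_n\}$, $\{u_n\}$ are bounded and $h_n\rightharpoonup0$, then*

$$\|x_n+h_n\|^2=\|x_n\|^2+2\langle Jx_n,h_n\rangle+\|h_n\|^2+o(1),\tag{2.5}$$

$$\langle J(x_n+h_n)-Jx_n,u_n\rangle=\langle Ju_n,h_n\rangle+o(1).\tag{2.6}$$

*Moreover, $E^*$ satisfies (AP).*

*Proof.* Take limits along a free ultrafilter and put $\varphi(t)=\lim\|x_n+th_n\|^2$. By (AP),

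$$\varphi(t+s)+\varphi(t-s)-2\varphi(t)=2s^2\lim\|h_n\|^2.$$

So the continuous function $\varphi(t)-t^2\lim\|h_n\|^2$ is affine. Difference quotients of the squared norm converge uniformly on bounded sets. Hence, here and below, differentiation commutes with the limit in $n$. Thus $\varphi'(0)=2\lim\langle Jx_n,h_n\rangle$, and (2.5) follows because the ultrafilter is arbitrary.

Replace $x_n$ by $tx_n$ in (2.5) and differentiate at $t=0$ to get

$$\langle Jh_n,x_n\rangle=\langle Jx_n,h_n\rangle+o(1).\tag{2.7}$$

So (2.5) also holds with the middle term $2\langle Jh_n,x_n\rangle$. In that form, replace $x_n$ by $x_n+tu_n$ and differentiate at $t=0$. Since $\{u_n\}$ is arbitrary,

$$\|J(x_n+h_n)-Jx_n-Jh_n\|\to0.\tag{2.8}$$

Together with (2.7), this gives (2.6).

Now let $\{\xi_n\}\subset E^*$ be bounded and $\zeta_n\rightharpoonup0$. Put $x_n=J_*\xi_n$ and $h_n=J_*\zeta_n$. By (2.6), $J$ is weakly sequentially continuous, so every weak subsequential limit $h$ of $\{h_n\}$ has $Jh=0$. Thus $h_n\rightharpoonup0$. By (2.8), $\|\xi_n\pm\zeta_n\|=\|x_n\pm h_n\|+o(1)$, and therefore $P(\xi_n,\zeta_n)\to0$. $\square$

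## 3 Main results

For a nonempty $K\subset\mathbb B_E$, let

$$G(K)=\overline{\operatorname{conv}}\{(y,Jy):y\in K\}\subset E\oplus_2E^*.$$

We call $K$ *$\sigma$-flat* if $\|\xi-Jx\|\le\sigma$ for all $(x,\xi)\in G(K)$.

Let $x\in\mathbb B_E$ and let $z\in\mathbb B_E$ solve an instance. By (1.4), (2.1) and (2.3), both $\Delta_p(z,Tx)$ and $\Delta_p(Nx,z)$ are at most $2$. Hence $\|Tx\|,\|Nx\|\le R$ for some $R\ge1$ depending only on $p$. Given $\varepsilon\in(0,1)$, fix $\sigma\in(0,\varepsilon]$ such that

$$\Delta_p(a,b)\ge2\sigma\max\{\|a-b\|,\|Ja-Jb\|\}\quad\text{if }\ \|a\|,\|b\|\le R,\ \|a-b\|\ge\varepsilon.\tag{3.1}$$

**Algorithm 3.1.** *Take a cover of $\mathbb B_E$ by $m$ sets that are $\sigma$-flat. For each set $K$ of the cover in turn, put $G_1=G(K)$ and proceed as follows. Let $w_k=(x_k,\xi_k)$ be the element of least norm in $G_k$, and evaluate at $x_k$. Stop if $x_k$ is an $\varepsilon$-solution. Otherwise let $G_{k+1}$ consist of those $(y,\zeta)\in G_k$ for which*

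$$\begin{cases}\langle Jx_k-JNx_k,x_k-y\rangle\ge\Delta_p(Nx_k,x_k)\\ \langle g(x_k),x_k-y\rangle\ge r(x_k)^p\\ \langle Jx_k-\zeta,x_k-Tx_k\rangle\ge\Delta_p(x_k,Tx_k).\end{cases}\tag{3.2}$$

*Pass to the next set of the cover when $G_{k+1}=\emptyset$.*

**Lemma 3.2.** *Algorithm 3.1 finds an $\varepsilon$-solution within $mL$ evaluations, where $L$ depends only on $E,p,\varepsilon$. If $p=2$ and $J,J_*$ are Lipschitz, one can take $\sigma=c\varepsilon$ and $L=C\varepsilon^{-2}$, with $c,C>0$ depending only on $E$.*

*Proof.* Suppose that $x_k$ is not an $\varepsilon$-solution, and let $(y,\zeta)\in G_{k+1}$. There are three cases.

- If $\|x_k-Nx_k\|>\varepsilon$, then (3.1) and (3.2) give $\|x_k-y\|\ge2\sigma$.
- If $r(x_k)>\varepsilon$, then $\|g(x_k)\|\le r(x_k)^{p-1}$ gives $\|x_k-y\|\ge\varepsilon$.
- If $\|x_k-Tx_k\|>\varepsilon$, then $\|Jx_k-\zeta\|\ge2\sigma$, and flatness gives $\|\xi_k-\zeta\|\ge\sigma$.

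Thus $\|w_{k+1}-w_k\|\ge\sigma$. The midpoint of these two points lies in $G_k$, so uniform convexity provides $\mu>0$, depending only on $E$ and $\sigma$, with

$$\|w_k\|^2\le\Big\|\frac{w_k+w_{k+1}}2\Big\|^2\le\frac{\|w_k\|^2+\|w_{k+1}\|^2}2-\mu.$$

Since $\|w_k\|^2\le2$, at most $L=1+1/\mu$ evaluations are spent on each set.

Some set of the cover contains a solution $z$. By (2.2) and (2.3), the pair $(z,Jz)$ always satisfies (3.2). So the run on that set can end only at an $\varepsilon$-solution. In the Lipschitz case, strong convexity allows $\sigma=c\varepsilon$ and $\mu=c'\sigma^2$. $\square$

If $T$ satisfies (1.3) instead of (1.4), it can be treated like $N$. Then flatness is unnecessary, and $L$ evaluations suffice for every $E$ and $p$. The situation under (1.4) is as follows.

**Theorem 3.3.** *Let $E$ be uniformly convex and uniformly smooth, and let $1<p<\infty$. The following are equivalent:*

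*(a) $\mathcal N_{E,p}(\varepsilon)<\infty$ for every $\varepsilon>0$;*

*(b) either $\dim E<\infty$, or $p=2$ and $E$ satisfies (AP).*

*If (b) fails, there is $\varepsilon>0$ with the following property. For every $n\in\mathbb N$ and $\beta>0$ there are finitely many instances $(Q,R_D)$, with a common half-space $Q$ and compact convex sets $D$, such that every randomized method has, on one of them, probability at most $\beta$ of finding an $\varepsilon$-solution among its first $n$ points.*

*Proof.* Call a sequence $\{Z_k\}$ of finitely valued random vectors in $E^*$ *diffuse* if it is uniformly bounded and

$$\delta_k:=\sup_{u\in\mathbb B_E}\mathbb E|\langle Z_k,u\rangle|\to0.$$

The lower bound rests on the following property, which a space may or may not have:

(D) For all bounded $\{b_k\},\{w_k\}\subset E^*$ and every diffuse $\{Z_k\}$,

$$\mathbb E\,|\langle w_k,J_*(b_k+Z_k)-J_*b_k\rangle|\to0.$$

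The argument has four steps.

**Step 1:** (b) implies (a).

By Lemma 3.2, it suffices to cover $\mathbb B_E$ by finitely many $\sigma$-flat sets. If $\dim E<\infty$, convex sets of sufficiently small diameter will do.

Let $p=2$ and assume (AP). There is a convex weakly open neighbourhood $W$ of $0$ such that

$$|\langle J(a+h)-Ja,u\rangle-\langle Ju,h\rangle|\le\sigma/2\quad\forall a,u\in\mathbb B_E,\ h\in W\cap2\mathbb B_E.\tag{3.3}$$

Otherwise $0$ lies in the weak closure of the set of $h\in2\mathbb B_E$ that violate the inequality for some $a,u$. This set is relatively weakly compact, so it contains a weakly null sequence (Eberlein–Šmulian theorem, see [13, Section 2.8]). That contradicts (2.6).

By weak compactness, finitely many sets $K=(a+W)\cap\mathbb B_E$ with $a\in\mathbb B_E$ cover $\mathbb B_E$. Let $x=\sum t_iy_i$ be a convex combination of points of $K$. Apply (3.3) to $h=y_i-a$ and to $h=x-a$. The terms $\langle Ju,h\rangle$ are linear in $h$ and cancel, so $\|\sum t_iJy_i-Jx\|\le\sigma$. By continuity, $K$ is $\sigma$-flat.

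**Step 2:** If (D) fails, the last assertion of the theorem holds.

Take sequences violating (D). By homogeneity we may assume $\|b_k\|+\|Z_k\|\le1$ and $\|w_k\|\le1$. After passing to a subsequence and changing signs of the $w_k$, there is $\gamma>0$ such that the event

$$\langle w_k,J_*(b_k+Z_k)-J_*b_k\rangle\le-\gamma\tag{3.4}$$

has probability at least $\gamma$ for all $k$. Conditioning on it multiplies $\delta_k$ by at most $1/\gamma$. We may therefore assume that (3.4) holds for every value of $Z_k$.

Put $\varepsilon=\gamma/4$. Choose $\eta>0$ such that $\|J_*\xi-J_*b\|\le\varepsilon$ whenever $\|b\|\le1$ and $\|\xi-b\|\le\eta$. Given $n$ and $\beta$, fix $k$ with $n\delta_k\le\beta\eta$, and omit the index $k$. Let $Y$ be the span of the values of $Z$, and set

$$Q=\{x:\langle w,x-J_*b\rangle\le-\gamma\},\qquad D_0=b+\eta\mathbb B_Y,\qquad D_Z=\operatorname{conv}(D_0\cup\{b+Z\}).$$

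Each $D_Z$ is compact. By (3.4), $(Q,R_{D_Z})$ is an instance with the solution $J_*(b+Z)\in\mathbb B_E$.

In contrast, $(Q,R_{D_0})$ has no $\varepsilon$-solution. Such a point would be within $\varepsilon$ of $Q$ and within $2\varepsilon$ of $J_*b$, whereas $\operatorname{dist}(J_*b,Q)\ge4\varepsilon$.

Fix $x\in E$. Put $y=R_{D_0}x$, $v=x-y$ and $\nu=\max_{\zeta\in\mathbb B_Y}\langle\zeta,v\rangle$. By (2.4),

$$\langle Jy,v\rangle=\max_{\xi\in D_0}\langle\xi,v\rangle=\langle b,v\rangle+\eta\nu.$$

Using (2.4) again, $R_{D_Z}x=y$ whenever $\langle Z,v\rangle\le\eta\nu$. By the Hahn–Banach theorem and reflexivity, some vector of $E$ of norm $\nu$ agrees with $v$ on $Y$. Hence $\mathbb E|\langle Z,v\rangle|\le\delta\nu$, and Markov's inequality gives

$$\mathbb P(R_{D_Z}x\ne R_{D_0}x)\le\delta/\eta.\tag{3.5}$$

For $\nu=0$ this probability is zero.

Let $x_1,\dots,x_n$ be the points produced by a deterministic method when it receives the answers of $(Q,R_{D_0})$. They do not depend on $Z$. By (3.5), with probability at least $1-\beta$ the mappings $R_{D_Z}$ and $R_{D_0}$ agree at all of them. In that event the method produces the same points on $(Q,R_{D_Z})$, and none is an $\varepsilon$-solution. For a randomized method, average this bound over its random choice, and then select a value of $Z$.

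**Step 3:** If (D) holds, then for every $b\in E^*$ and $\zeta_n\rightharpoonup0$ in $E^*$,

$$\|b+\zeta_n\|^q-\|b\|^q-\|\zeta_n\|^q\to0.\tag{3.6}$$

For any $b,Z\in E^*$ we have

$$\|b+Z\|^q-\|b\|^q-\|Z\|^q=q\int_0^1\langle b,J_*(tb+Z)-J_*(tb)\rangle\,dt.$$

So (D) and dominated convergence give

$$\mathbb E\,\big|\|b_k+Z_k\|^q-\|b_k\|^q-\|Z_k\|^q\big|\to0\tag{3.7}$$

for every bounded $\{b_k\}$ and diffuse $\{Z_k\}$.

Suppose that the expression in (3.6) stays away from zero along a subsequence. By scaling, assume $\|\zeta_n\|\le1$. Pass inductively to a further subsequence such that

$$|\langle\zeta_{j+1},J_*(s/\|s\|)\rangle|\le1/j$$

for each of the finitely many nonzero sums $s=\pm\zeta_1\pm\dots\pm\zeta_j$. Let $S_j$ be the largest norm of these sums.

Given $\theta>0$, uniform smoothness of $E^*$ provides $R_\theta>0$ such that

$$\|s\pm\zeta\|\le\|s\|+|\langle\zeta,J_*(s/\|s\|)\rangle|+\theta\quad\text{if }\ \|s\|\ge R_\theta,\ \|\zeta\|\le1.$$

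Thus $S_{j+1}\le\max\{R_\theta+1,\ S_j+1/j+\theta\}$. As $\theta$ is arbitrary, $S_k/k\to0$. If $Z_k$ is uniformly distributed on $\zeta_1,\dots,\zeta_k$, then $\delta_k=S_k/k$. So $\{Z_k\}$ is diffuse, which contradicts (3.7) with $b_k=b$.

**Step 4:** (D) implies (b).

Let $\xi_n\rightharpoonup0$ and $\zeta_n\rightharpoonup0$ in $E^*$. We claim that

$$\|\xi_n+\zeta_n\|^q+\|\xi_n-\zeta_n\|^q-2\|\xi_n\|^q-2\|\zeta_n\|^q\to0.\tag{3.8}$$

It is enough to treat a subsequence along which $\|\xi_n\pm\zeta_n\|^q\to l_\pm$, $\|\xi_n\|^q\to l_1$ and $\|\zeta_n\|^q\to l_2$. By (3.6), we can pass to a further subsequence such that

$$\Big|\,\Big\|\sum_{i=1}^k(a_i\xi_i+c_i\zeta_i)\Big\|^q-\sum_{i=1}^k\|a_i\xi_i+c_i\zeta_i\|^q\Big|\le1\tag{3.9}$$

for all $k$ and all $a_i,c_i\in\{-1,0,1\}$. Indeed, the $j$th choice involves only finitely many sums, so the new error can be made smaller than $2^{-j}$.

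With independent symmetric random signs $\epsilon_i$, put

$$b_k=k^{-1/q}\sum_{i=1}^k\xi_i,\qquad Z_k=k^{-1/q}\sum_{i=1}^k\epsilon_i\zeta_i.$$

These are uniformly bounded by (3.9). There is also a constant $C$ such that, for all $u\in\mathbb B_E$, we have $|\langle\zeta_i,u\rangle|\le C$ and, by (3.9), $\sum_{i\le k}|\langle\zeta_i,u\rangle|\le Ck^{1/q}$. Hence

$$\mathbb E|\langle Z_k,u\rangle|\le k^{-1/q}\Big(\sum_{i=1}^k\langle\zeta_i,u\rangle^2\Big)^{1/2}\le Ck^{-1/(2q)},$$

and $\{Z_k\}$ is diffuse. Again by (3.9),

$$\mathbb E\|b_k+Z_k\|^q\to\frac{l_++l_-}2,\qquad\|b_k\|^q\to l_1,\qquad\mathbb E\|Z_k\|^q\to l_2.$$

Now (3.7) gives $l_++l_-=2l_1+2l_2$, which proves (3.8).

Suppose that $\dim E=\infty$. The reflexive space $E^*$ contains a normalized weakly null sequence. Using it for both $\xi_n$ and $\zeta_n$ in (3.8) gives $2^q=4$, so $p=q=2$.

Next let $\{\xi_n\}$ be merely bounded and $\zeta_n\rightharpoonup0$. Along any subsequence with $\xi_n\rightharpoonup b$, (3.6) and (3.8) give

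$$P(\xi_n,\zeta_n)=P(\xi_n-b,\zeta_n)+o(1)\to0.$$

So $E^*$ satisfies (AP). By Lemma 2.5 applied to $E^*$, so does $E$.

Finally, if (b) fails, then (D) fails by Step 4. Step 2 gives the last assertion, which for $\beta<1$ rules out (a). $\square$

We record two consequences.

**Corollary 3.4.** *Let $E$ be infinite dimensional, uniformly convex and uniformly smooth. If $p\ne2$, or if $E$ contains an isomorphic copy of $\ell_s$ with $s\in(1,\infty)\setminus\{2\}$, then $\mathcal N_{E,p}(\varepsilon)=\infty$ for all small $\varepsilon$.*

*Proof.* Only the case $p=2$ needs an argument. Let $\{h_n\}$ be equivalent to the unit vector basis of $\ell_s$. It is weakly null. Under (AP), (2.5) yields a subsequence with $\|h_1+\dots+h_k\|^2=\sum_{i\le k}\|h_i\|^2+O(1)$. The two sides have orders $k^{2/s}$ and $k$, a contradiction. $\square$

**Corollary 3.5.** *There is a $2$-uniformly convex and uniformly smooth space $E$, not isomorphic to a Hilbert space, with $\mathcal N_{E,2}(\varepsilon)<\infty$ for all $\varepsilon>0$.*

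*Proof.* As in [7], take the $\ell_2$-sum of spaces $\ell_{s_k}^{d_k}$. Choose $3/2\le s_k\uparrow2$ and $d_k^{1/s_k-1/2}\to\infty$. The summands are $2$-uniformly convex and uniformly smooth with common moduli, and so is the sum. Their distances to Euclidean space tend to infinity. Their Jordan–von Neumann constants $2^{2/s_k-1}$ tend to $1$ [6], so Remark 2.4 applies. $\square$

## 4 A family of spaces with finite complexity

In this section $p=2$, and we examine how large a finite complexity can be. The lower bounds here concern deterministic methods and use the fact that Definition 2.1 does not require continuity.

Let $d\ge1$ and let $|\cdot|$ denote the Euclidean norm. For $u=(s,t)\in\mathbb R\times\mathbb R^d$, put

$$\phi(u)=\tfrac12|u|^2-\tau\chi(u),\qquad\chi(s,t)=\frac{s\,t_1|t|^2}{s^2+|t|^2},\qquad\chi(0)=0.$$

The function $\chi$ is even and $2$-homogeneous. By the quotient rule, its derivatives of order at most four are bounded in operator norm on $\{1/4\le|u|\le1\}$, independently of $d$. Hence there is an absolute constant $\tau_0\in(0,1]$ such that $\frac12I\le\nabla^2\phi\le2I$ off the origin whenever $0<\tau\le\tau_0$.

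For such $\tau$, the formula $\|u\|=\sqrt{2\phi(u)}$ defines a normed space $V_{d,\tau}$. Its norm and dual norm are within a factor $\sqrt2$ of the Euclidean norm. Its duality mapping $\nabla\phi$ and the inverse are $4$-Lipschitz in these norms, and this property passes to $\ell_2$-sums.

Put $\kappa(t)=\partial_{t_1}\phi(\frac14,t)$, so that $|\nabla\kappa|\le2$. Since $\chi(\frac14,t)=4t_1|t|^2/(1+16|t|^2)$, we have $\nabla^2\kappa(0)\le-8\tau I$. By the bound on the fourth derivatives, there is an absolute constant $\rho\in(0,\frac14]$ such that $\nabla^2\kappa\le-2\tau I$ on $U=\{t:|t|\le\rho\}$. Therefore

$$\kappa(t)-\kappa(\omega)-\langle\nabla\kappa(\omega),t-\omega\rangle\le-\tau|t-\omega|^2\quad\forall t,\omega\in U.\tag{4.1}$$

**Proposition 4.1.** *Let $E=V_{d,\tau}\oplus_2\ell_2\oplus_2X$, where $X$ may be $\{0\}$, and suppose that $J$ and $J_*$ are $4$-Lipschitz. Then for all $\varepsilon>0$,*

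$$\mathcal N_{E,2}(\varepsilon)\ge\frac1{2(25\varepsilon)^2}\Big(\frac{\tau\rho^2}{25\varepsilon}\Big)^{d/2}.\tag{4.2}$$

*Proof.* Put $\gamma=25\varepsilon$, and let $n$ be a positive integer not exceeding the right side of (4.2). We show that every method fails in its first $n$ points on some instance.

Write $\ell_2=\mathbb R^d\oplus_2H$ and $x=(u,t,h,v)$, so that $Jx=(\nabla\phi(u),t,h,J_Xv)$. For $\xi\in E^*$, let $t(\xi)$ and $h(\xi)$ be its second and third components, and let $a(\xi)$ be the $t_1$-coordinate of its first component. Define

$$Q=\{(u,t,h,v):t\in U,\ u=(\tfrac14,t)\},$$

$$\psi_\omega(\xi)=\gamma+a(\xi)-\kappa(\omega)-\langle\nabla\kappa(\omega),t(\xi)-\omega\rangle,\qquad\omega\in U.$$

For $x\in Q$ with second component $t$, we have $a(Jx)=\kappa(t)$. So (4.1) gives

$$\psi_t(Jx)=\gamma,\qquad\psi_\omega(Jx)\le\gamma-\tau|t-\omega|^2.\tag{4.3}$$

*The answers.* A repeated point receives its earlier answer, so we may assume that the points $x_k$ are distinct. When $x_k$ is presented, choose $\omega_k\in U$ maximizing $\psi_\omega(Jx_k)$. Choose a unit vector $e_k\in H$ orthogonal to $e_1,\dots,e_{k-1}$ and to $h(Jx_1),\dots,h(Jx_k)$. Put

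$$\Lambda_k(\xi)=\psi_{\omega_k}(\xi)-\langle e_k,h(\xi)\rangle,\qquad D_k=\{\xi:\Lambda_j(\xi)\le0\text{ for all }j\le k\}.$$

The set $D_k$ is nonempty, since $a(\xi)$ can be arbitrarily negative. Answer $Tx_k=R_{D_k}x_k$. After $n$ answers, define $Tx=R_{D_n}x$ at all other points.

*The mapping is admissible.* If $Tx_k=x_k$, then

$$\max_{\omega\in U}\psi_\omega(Jx_k)=\Lambda_k(Jx_k)\le0.$$

For $j>k$ it follows that $\Lambda_j(Jx_k)=\psi_{\omega_j}(Jx_k)\le0$, so $Jx_k\in D_n$. If $Tx_k\ne x_k$, then $Jx_k\notin D_n$. Thus $F(T)=J_*D_n$, and (1.4) holds because $D_n\subset D_k$.

Each $\Lambda_j\circ J$ is a continuous function of finitely many bounded linear functionals, so $F(T)$ is weakly closed. Moreover, $Tx\in F(T)$ except at finitely many points, none of which is fixed. These two facts give the last condition of Definition 2.1.

*No $x_k$ is an $\varepsilon$-solution.* The linear parts of $\psi_\omega$ and $\Lambda_k$ have norm at most $\sqrt{2+4+1}<3$. So $\psi_\omega\circ J$ and $\Lambda_k\circ J$ are $12$-Lipschitz. If $\operatorname{dist}(x_k,Q)\le\varepsilon$, then (4.3) gives

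$$\Lambda_k(Jx_k)=\max_{\omega\in U}\psi_\omega(Jx_k)\ge\gamma-12\varepsilon=13\varepsilon.$$

Since $\Lambda_k(JTx_k)\le0$, this forces $\|x_k-Tx_k\|>\varepsilon$.

*There is a solution in the unit ball.* For $t\in U$, let $S(t)=\{k\le n:\tau|t-\omega_k|^2\le\gamma\}$. Averaging over $U$ with respect to volume, we find $t$ with

$$\#S(t)\le n\Big(\frac\gamma{\tau\rho^2}\Big)^{d/2}\le\frac1{2\gamma^2}.$$

Put $z=\big((\frac14,t),\,t,\,\gamma\sum_{k\in S(t)}e_k,\,0\big)\in Q$. By (4.3), $\Lambda_k(Jz)\le0$ for every $k$, so $z\in F(T)$. Finally, $\|z\|^2\le\frac14+\frac1{16}+\frac12<1$. $\square$

**Theorem 4.2.** *Let $d\ge1$. Let $V$ be a normed space of dimension $d+1$ whose squared norm is $C^3$ with positive definite Hessian off the origin, and let $E=V\oplus_2\ell_2$. Then*

$$\mathcal N_{E,2}(\varepsilon)=O(\varepsilon^{-2-d/2})\quad\text{as }\varepsilon\to0.$$

*For $V=V_{d,\tau}$ this order is exact.*

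*Proof.* The Hessian is $0$-homogeneous, hence bounded above and below. So $J$ and $J_*$ are Lipschitz. For a unit vector $a\in V$ and $0<\delta\le\frac12$, consider the convex set

$$K_a=\{(su,h)\in\mathbb B_E:s\ge0,\ \|u-a\|\le\delta\}.$$

Here necessarily $s\le2$. Euler's identity gives $J_Va=J_V'(a)a$. By Taylor's formula and homogeneity,

$$\|J_V(su)-J_V'(a)(su)\|\le C\delta^2,$$

where $C$ depends only on $V$. Thus $J$ is within $C\delta^2$ of a linear mapping on $K_a$, and $K_a$ is $2C\delta^2$-flat.

The unit sphere of $V$ has a $\delta$-net of $O(\delta^{-d})$ points, and the corresponding sets $K_a$ cover $\mathbb B_E$. Take $\delta$ to be a small multiple of $\sqrt\varepsilon$. Lemma 3.2 then gives the upper bound. The lower bound is (4.2). $\square$

Under (1.3), $O(\varepsilon^{-2})$ evaluations suffice in these spaces for every $d$.

### 4.1 Arbitrarily fast growth

**Theorem 4.3.** *For every nonincreasing $\Phi:(0,1)\to[1,\infty)$ there is a $2$-uniformly convex and $2$-uniformly smooth space $E$, isomorphic to $\ell_2$, such that*

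$$\Phi(\varepsilon)\le\mathcal N_{E,2}(\varepsilon)<\infty\quad\text{for all small }\varepsilon>0.$$

*Proof.* Put $\tau_k=2^{-k}\tau_0$ and $\varepsilon_k=\tau_k\rho^2/100$. Choose $d_k\ge1$ with $2^{d_k}\ge\Phi(\varepsilon_{k+1})$. Let $E$ be the $\ell_2$-sum of $\ell_2$ and the spaces $V_{d_k,\tau_k}$, $k\ge1$. It is isomorphic to $\ell_2$. Both $J$ and $J_*$ are $4$-Lipschitz, so $E$ is $2$-uniformly convex and $2$-uniformly smooth.

Since $|\chi(u)|\le|u|^2$, Remark 2.4 applies with $a_k=O(\tau_k)$. By Theorem 3.3 the complexity is finite. For $\varepsilon_{k+1}<\varepsilon\le\varepsilon_k$, Proposition 4.1 applied to the summand $V_{d_k,\tau_k}$ gives

$$\mathcal N_{E,2}(\varepsilon)\ge2^{d_k}\ge\Phi(\varepsilon).\qquad\square$$

## 5 Numerical example

The following computation shows that the scheme (1.2) itself can fail under (1.4), even in the plane.

**Example 1.** Let $E=C_1=\mathbb R^2$ with the Euclidean norm, and let $p=4$, so that $Jx=|x|^2x$. Define $T(s,t)=(s,0)$. For $z\in F(T)$,

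$$\Delta_4(z,x)-\Delta_4(z,Tx)=\tfrac14\big(|x|^4-|Tx|^4\big)\ge0,$$

so $T$ satisfies Definition 2.1. Take $E_2=\mathbb R$, $A(s,t)=s+2t$, $B_1=0$, and let $B_2$ be the normal cone of $\{3\}$. Then $\Omega$ is the line $s+2t=3$, and $\Omega\cap F(T)=\{(3,0)\}$.

Start (1.2) at $x_0=x_1=(1,1)$, with any $\theta_1$ and any $\alpha_1\in(0,1)$. Since $x_1\in\Omega$, we get $z_1=v_1=x_1$. Also

$$Jx_1=(2,2),\qquad JTx_1=(1,0),\qquad Jx_1-Jy_1=(1-\alpha_1)(1,2).$$

By (2.1),

$$C_2=\Big\{(s,t):s+2t\le3-\frac{\Delta_4(y_1,x_1)}{1-\alpha_1}\Big\},$$

and $\Delta_4(y_1,x_1)>0$. For $\alpha_1=\frac12$ the bound is $6-\frac32(13/4)^{2/3}\approx2.709$. The first cut therefore removes all of $\Omega$. Every later iterate lies in $C_2$, so the sequence cannot converge to $(3,0)$.
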